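\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\usepackage[a4paper, left=3cm, right=3cm, top=4cm, bottom=4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[Controllability of a fractional stochastic system]{On the controllability of a non-autonomous fractional neutral stochastic equation with infinite delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2010]{26A33, 93B05, 34K35, 60H15.}
\keywords{Non-autonomous, fractional derivative, controllability, neutral, adapted control, contraction principle.}

\begin{abstract}
We give a short proof of the controllability theorem of Khatoon, Raheem and Afreen for non-autonomous fractional neutral stochastic equations of any order $0<\gamma\le1$. The proof shows that their invertibility assumption on the control operator holds only when the state space is $\{0\}$. Thus the theorem is true, but vacuously. We then weaken that assumption to one that can be satisfied, by admitting controls that are square integrable only away from the final time. Under the weaker assumption, for $\frac12<\gamma\le1$, Lipschitz coefficients, a contractive neutral term and a phase space with a mean-square bound, one application of Banach's fixed point theorem gives exact controllability. One example verifies the weaker assumption for a fractional heat equation. Another shows that the original statement becomes false if the invertibility assumption is given its usual deterministic form.
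\end{abstract}

\maketitle

\section{\textbf{Introduction}}

Fractional evolution equations describe systems with memory, and a stochastic term accounts for random disturbances. When the operator in such an equation depends on time, mild solutions are expressed through the fundamental solutions of El-Borai \cite{EB}. The system is controllable if a suitable input brings it to any prescribed state at a prescribed time.

A standard approach to nonlinear controllability, used by Quinn and Carmichael \cite{QC}, is to invert the control operator of the linear part and then solve a fixed point problem. The invertibility assumption needs care. In 2009, Hern\'andez and O'Regan \cite{HO} pointed out that, in many deterministic papers, it is compatible with the other assumptions only in finite dimensions.

For stochastic systems of integer order there is a further obstruction. In 1994, Peng \cite{Pe} showed that exact controllability by adapted $L^2$ controls requires the control to enter the diffusion; see \cite[Section 3.1]{LZ} for evolution equations. In 2012, L\"u, Yong and Zhang \cite{LYZ} proved that time integrals of adapted processes do represent all square integrable final states if only $L^1$ integrability in time is required. Wang, Yang, Yong and Yu \cite{WYYY} developed this into controllability results for linear systems.

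In 2024, Khatoon, Raheem and Afreen \cite{KRA} studied the system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
{}^CD^{\gamma}\big[\vartheta(t)-f(t,\vartheta_t)\big]+A(t)\big[\vartheta(t)-f(t,\vartheta_t)\big]\\[1mm]
\qquad=B\upsilon(t)+g(t,\vartheta_t,\vartheta(t))+h(t,\vartheta(t))\dfrac{dw(t)}{dt},\quad t\in J=[0,\ell],\\[2mm]
\vartheta_0=\varphi:=A^{-1}(0)\phi .
\end{array}\right.
\end{equation}
Here ${}^CD^\gamma$ is the Caputo derivative of order $0<\gamma\le1$, the state $\vartheta$ and the control $\upsilon$ take values in real separable Hilbert spaces $X$ and $U$, and $\vartheta_t(s)=\vartheta(t+s)$ for $s\le0$. Their main result \cite[Theorem 3.2]{KRA} asserts controllability under assumptions (C1)--(C5) and two smallness conditions. Their argument consists of a bound for the control, an invariant ball, continuity, a fifteen-term equicontinuity estimate and an estimate of the measure of non-compactness. We know of no other proof.

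We obtain two results from one observation: the sign of the last Brownian increment is independent of everything an adapted control has done before that increment.

Theorem \ref{main} is the theorem of \cite{KRA}, with no added assumption. Its proof is one application of the Cauchy--Schwarz inequality, and shows that the invertibility assumption (C2) forces $X=\{0\}$. This carries the obstruction of \cite{Pe,LYZ} over to the fractional kernel. Some such use of (C2) is unavoidable, because the statement is false when (C2) is replaced by its usual deterministic form (Example \ref{counter}).

Theorem \ref{second} gives a proof that constructs the control, under a weakening of (C2) that has non-trivial examples. It requires $\gamma>\frac12$, Lipschitz coefficients, a contractive neutral term and a mean-square bound on the phase space. Remark \ref{compare} shows that the argument in \cite{KRA} already relies on these conditions. No other smallness and no compactness is needed. We use the fixed point operator of \cite{QC,KRA} and a weighted norm of Bielecki type \cite{Bi}; large weights also remove smallness conditions in the null controllability result of \cite{HLP}. The additional step is Lemma \ref{local}, which moves the control into an arbitrarily short final interval at a bounded cost.

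Section 2 fixes the setting. Section 3 proves the two theorems, and Section 4 contains the examples.

\section{\textbf{Preliminaries and Assumptions}}

Let $(\Omega,\Upsilon,P)$ be a complete probability space with a normal filtration $(\Upsilon_t)$. As in \cite{KRA}, $w=\sum_n\sqrt{\rho_n}\,w_ne_n$ is a $Q$-Wiener process in a separable Hilbert space $Y$, where the $w_n$ are independent standard $(\Upsilon_t)$-Brownian motions and $Tr(Q)=\sum_n\rho_n<\infty$. The space $L_2^0$ of $Q$-Hilbert--Schmidt operators from $Y$ to $X$ has the norm $\|\psi\|_Q^2=Tr(\psi Q\psi^*)$.

We write $\|\cdot\|_2=(E\|\cdot\|^2)^{1/2}$ and $E_\tau=E[\,\cdot\mid\Upsilon_\tau]$. The space of final states is $H=L^2(\Omega,\Upsilon_\ell;X)$, and $L^2_\Upsilon(J,U)$ consists of the progressively measurable controls with $E\int_0^\ell\|\upsilon\|^2dt<\infty$. For $0<\tau<\ell$ put
\begin{equation}\label{zeta}
\zeta_\tau=\operatorname{sgn}\big(w_1(\ell)-w_1(\tau)\big),\qquad\text{so that}\quad \zeta_\tau^2=1,\quad E_\tau\zeta_\tau=0\quad\text{a.s.}
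\end{equation}

The phase space $\wp$ is a complete seminormed space of functions $(-\infty,0]\to X$ satisfying the axioms of Hale and Kato \cite{HK}. That is, if $x_0\in\wp$ and $x$ is continuous on $J$, then $t\mapsto x_t$ is continuous from $J$ to $\wp$, and
\[
\|x(t)\|\le K_1\|x_t\|_\wp,\qquad \|x_t\|_\wp\le K_2\sup_{0\le s\le t}\|x(s)\|+K_3\|x_0\|_\wp .
\]
The data $\varphi\in L^2(\Omega;\wp)$ and $\phi(0)\in L^2(\Omega;X)$ are $\Upsilon_0$-measurable.

The closed operators $A(t)$ have a common dense domain and satisfy the following conditions of \cite{EB}, for some $C>0$ and $0<\beta\le1$.
\begin{itemize}
\item[(B1)] $\|(zI+A(t))^{-1}\|\le C/(1+|z|)$ for $\operatorname{Re}z\ge0$ and $t\in J$.
\item[(B2)] $\|[A(s)-A(\tau)]A^{-1}(t)\|\le C|s-\tau|^\beta$ for $s,\tau,t\in J$.
\end{itemize}
(In \cite{KRA} the half-plane in (B1) and the letter $\beta$ in (B2) are misprinted.) It is classical that the operators $e^{-\tau A(s)}$ and $\tau A(s)e^{-\tau A(s)}$ are then uniformly bounded and norm continuous on $\{\tau>0,\ s\in J\}$; see \cite[Section 5.6]{Pa}.

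Let $p_\gamma$ be the probability density on $[0,\infty)$ with Laplace transform $\sum_{j\ge0}(-z)^j/\Gamma(1+\gamma j)$. Its mean is $1/\Gamma(1+\gamma)$, and for $\gamma=1$ it is understood as the unit mass at $1$. Define
\begin{gather*}
\varPsi(t,s)=\gamma t^{\gamma-1}\int_0^\infty\lambda p_\gamma(\lambda)e^{-t^\gamma\lambda A(s)}d\lambda,\qquad
\varPhi_1(t,s)=[A(t)-A(s)]\varPsi(t-s,s),\\
\varPhi_{k+1}(t,s)=\int_s^t\varPhi_k(t,\varrho)\varPhi_1(\varrho,s)d\varrho,\qquad \varPhi=\sum_{k\ge1}\varPhi_k,\\
\mathcal U(t)=-A(t)A^{-1}(0)-\int_0^t\varPhi(t,\varrho)A(\varrho)A^{-1}(0)d\varrho,\\
K(t,s)=\varPsi(t-s,s)+\int_s^t\varPsi(t-\varrho,\varrho)\varPhi(\varrho,s)d\varrho .
\end{gather*}
The following estimates go back to \cite{EB}. We include the proof.

\begin{lemma}\label{kernel}
The kernels $\varPsi(t-s,s)$, $\varPhi(t,s)$ and $K(t,s)$ are norm continuous for $0\le s<t\le\ell$, and for some $M$,
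\[
\|\varPsi(t-s,s)\|,\ \|K(t,s)\|\le M(t-s)^{\gamma-1},\qquad\|\varPhi(t,s)\|\le M(t-s)^{\beta-1}.
\]
\end{lemma}

\begin{proof}
The semigroup bounds give $\|\varPsi(t,s)\|\le ct^{\gamma-1}$ and $\|A(s)\varPsi(t,s)\|\le c/t$. By (B2), after enlarging $c$, we have $\|\varPhi_1(t,s)\|\le c(t-s)^{\beta-1}$. Induction with the Beta integral gives
\[
\|\varPhi_k(t,s)\|\le(c\Gamma(\beta))^k(t-s)^{k\beta-1}/\Gamma(k\beta).
\]
Summation bounds $\varPhi$, and one more Beta integral bounds $K$. Continuity follows by dominated convergence, after rescaling $[s,t]$ to $[0,1]$.
\end{proof}

Put $a(t)=\varphi(0)-f(0,\varphi)+\int_0^t\varPsi(t-\varrho,\varrho)\mathcal U(\varrho)\phi(0)d\varrho$ and
\begin{align*}
(\Lambda x)(t)&=a(t)+f(t,x_t)+\int_0^tK(t,s)g(s,x_s,x(s))ds+\int_0^tK(t,s)h(s,x(s))dw(s),\\
(G\upsilon)(t)&=\int_0^tK(t,s)B\upsilon(s)ds .
\end{align*}

\begin{definition}\label{mild}
A mild solution of \eqref{sys} is an adapted process $\vartheta$, mean-square continuous on $J$, with $\vartheta_0=\varphi$ and $\vartheta=\Lambda\vartheta+G\upsilon$ on $J$. The system is controllable if, for every $\varphi$ and every $\xi\in H$, some $\upsilon\in L^2_\Upsilon(J,U)$ has a mild solution with $\vartheta(\ell)=\xi$.
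\end{definition}

This is the formula of \cite{KRA} with the order of integration interchanged in the double integrals. For the It\^o term the interchange is the stochastic Fubini theorem when $\beta>\frac12$. For smaller $\beta$ the inner It\^o integral in \cite{KRA} need not exist, and the form above serves as the definition. Theorem \ref{main} does not depend on this convention.

\section{\textbf{Main Result}}

The assumptions of \cite{KRA} are as follows. Here $\mu$ is the Kuratowski measure of non-compactness, and $\mathcal P,\mathcal P'$ are bounded countable sets.
\begin{itemize}
\item[(C1)] $B\in L(U,X)$ and $\|B\|\le m_1$.
\item[(C2)] The formula
\[
W\upsilon=\int_0^\ell\varPsi(\ell-\varrho,\varrho)\Big[B\upsilon(\varrho)+\int_0^\varrho\varPhi(\varrho,s)B\upsilon(s)ds\Big]d\varrho
\]
defines an operator $W:L^2_\Upsilon(J,U)\to H$ that has an inverse $R$ with $\|R\|\le m_2$.
\item[(C3)] $f:J\times\wp\to X$ is continuous, and
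\begin{gather*}
\|f(t,\psi)-f(s,\psi')\|^2\le L_f\big(|t-s|+\|\psi-\psi'\|_\wp^2\big),\\
\|f(t,\psi)\|^2\le\tilde L_f(1+\|\psi\|_\wp^2),\qquad\mu(f(t,\mathcal P))\le\hat L_f\mu(\mathcal P).
\end{gather*}
\item[(C4)] $g:J\times\wp\times X\to X$ is continuous, and
\begin{gather*}
\|g(t,\psi,x)-g(s,\psi',x')\|^2\le L_g\big(|t-s|+\|\psi-\psi'\|_\wp^2+\|x-x'\|^2\big),\\
\mu(g(t,\mathcal P,\mathcal P'))\le\hat L_g\max\{\mu(\mathcal P),\mu(\mathcal P')\}.
\end{gather*}
Moreover $\|g(t,\psi,x)\|^2\le\mathcal G_r(t)$ whenever $\|\psi\|_\wp^2,\|x\|^2\le r$, where $2\gamma_1\le\min\{\gamma,\beta\}$ and $\delta=\liminf_{r\to\infty}r^{-1}\|\mathcal G_r\|_{L^{1/(2\gamma_1)}}<\infty$.
\item[(C5)] $h:J\times X\to L_2^0$ is continuous, and
\begin{gather*}
\|h(t,x)-h(t,x')\|_Q^2\le L_h\|x-x'\|^2,\\
\|h(t,x)\|_Q^2\le\tilde L_h(1+\|x\|^2),\qquad\mu(h(t,\mathcal P))\le\hat L_h\mu(\mathcal P).
\end{gather*}
\end{itemize}
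From (C2) we use only that $R$ is a right inverse. This also covers the customary reading, in which $W$ is inverted modulo its kernel. The numbers $\lambda_2,\dots,\lambda_5,l_2,l_3$ below are the explicit constants of \cite[Section 3]{KRA}. We shall need only that $\lambda_5>0$ and that $l_3$ is a multiple of $Tr(Q)$.

\begin{theorem}[{\cite[Theorem 3.2]{KRA}}]\label{main}
Let $0<\gamma\le1$. Assume {\rm(C1)--(C5)} and
\begin{gather}
\frac{10C^2\ell^{2(\gamma-\gamma_1)}(m_1^2\lambda_4l_2\ell^{2\gamma_1}+\lambda_2)\delta}{1-10\tilde L_f-10C^2\ell^{2\gamma}(m_1^2\lambda_4l_3-Tr(Q)\tilde L_h\lambda_3)}<1,\label{small1}\\
\hat L_f+C\ell^\gamma\lambda_5(2Cm_1m_2\lambda_5\ell^\gamma+1)\Big(2\hat L_g+\hat L_h\sqrt{\ell\,Tr(Q)}\Big)<1.\label{small2}
\end{gather}
Then \eqref{sys} is controllable.
\end{theorem}

\begin{proof}
We show that (C1) and (C2) force $X=\{0\}$. Suppose that $x\in X$ is a unit vector.

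On deterministic controls, $\upsilon\mapsto\langle W\upsilon,x\rangle$ is the pointwise limit of the functionals obtained by stopping the outer integral at $\ell-1/n$. These are bounded by Lemma \ref{kernel}. By the Banach--Steinhaus and Riesz theorems, there is a deterministic $b\in L^2(J,U)$ such that
\[
\langle W\upsilon,x\rangle=\int_0^\ell\langle\upsilon(s),b(s)\rangle ds .
\]
Since $W$ acts path by path, this identity holds almost surely for random controls too.

Take $\upsilon=R(\zeta_\tau x)$, whose norm is at most $m_2$. For $s\le\tau$ the variable $\upsilon(s)$ is $\Upsilon_\tau$-measurable, so $E[\zeta_\tau\upsilon(s)]=0$ by \eqref{zeta}. Hence
\[
1=E\big[\zeta_\tau\langle W\upsilon,x\rangle\big]=E\int_\tau^\ell\zeta_\tau\langle\upsilon(s),b(s)\rangle ds\le m_2\Big(\int_\tau^\ell\|b(s)\|^2ds\Big)^{1/2}.
\]
The right side tends to $0$ as $\tau\uparrow\ell$, a contradiction.

Thus $X=\{0\}$. The zero process is a mild solution for $\upsilon=0$, and it reaches the only final state.
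\end{proof}

This completes the proof of the theorem as stated. We now turn to a version that applies to non-trivial systems. For the rest of this section let $\frac12<\gamma\le1$.

Let $Z$ be the Banach space of adapted, mean-square continuous $X$-valued processes on $J$, with norm $\|x\|_Z=\sup_t\|x(t)\|_2$. Let $Z_0=\{x\in Z:x(0)=\varphi(0)\}$, and extend its elements to negative times by $\varphi$.

By Lemma \ref{kernel}, the functions $1_{[0,t)}K(t,\cdot)$ depend continuously on $t$ almost everywhere and are bounded in $L^p$ for some $p>2$. Therefore
\begin{equation}\label{cont}
t\mapsto1_{[0,t)}K(t,\cdot)\quad\text{is continuous from $J$ to }L^2(J,L(X)).
\end{equation}

Let $\mathcal V$ be the space of progressively measurable controls $\upsilon$ such that $E\int_0^t\|\upsilon\|^2ds<\infty$ for each $t<\ell$ and $(G\upsilon)(t)$ has a mean-square limit as $t\uparrow\ell$. We denote this limit by $(G\upsilon)(\ell)$. Controls of this kind appear in \cite[Theorem 1.3]{LYZ}. By \eqref{cont}, $G$ maps $\mathcal V$ into $Z$. Also $L^2_\Upsilon(J,U)\subset\mathcal V$, with $(G\upsilon)(\ell)=W\upsilon$ on this subspace. We introduce two assumptions.
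\begin{itemize}
\item[(C2$'$)] There are a linear map $R:H\to\mathcal V$ and a constant $m$ such that $(GR\xi)(\ell)=\xi$ and $\|GR\xi\|_Z\le m\|\xi\|_2$ for all $\xi\in H$.
\item[(P)] For each $t\in J$ there is a Borel measure $\nu_t$ on $[0,t]$, of mass at most $1$, such that $\|z_t\|_\wp^2\le\int\|z(s)\|^2\nu_t(ds)$ for every continuous $z:(-\infty,\ell]\to X$ vanishing on $(-\infty,0]$.
\end{itemize}

For $x,y\in Z_0$ with continuous paths, (P) gives
\begin{equation}\label{hist}
\|x_t-y_t\|_2^2\le\int_{[0,t]}\|x(s)-y(s)\|_2^2\,\nu_t(ds).
\end{equation}
Any $x\in Z_0$ is the limit in $Z$ of the adapted piecewise linear processes that start at $x(0)$ and equal $x((k-1)\ell/n)$ at time $k\ell/n$. We define $x_t\in L^2(\Omega;\wp)$ as the limit of their histories. By \eqref{hist} this limit exists uniformly in $t$ and agrees with the pathwise history when $x$ has continuous paths. Thus $t\mapsto x_t$ is adapted and mean-square continuous, and \eqref{hist} holds on all of $Z_0$.

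\begin{lemma}\label{local}
Assume {\rm(C1)} and {\rm(C2$'$)}, and let $0<\epsilon<\ell$. Then {\rm(C2$'$)} also holds, with constant $2m$, for a map $R_\epsilon$ whose values vanish on $[0,\ell-\epsilon]$. If $R$ takes values in $L^2_\Upsilon(J,U)$, so does $R_\epsilon$.
\end{lemma}

\begin{proof}
Put $\tau=\ell-\epsilon$ and $\zeta=\zeta_\tau$. Applying $E_\tau$ at each time, define
\[
R_\epsilon\xi=(I-E_\tau)R\xi+E_\tau\big[\zeta R(\zeta E_\tau\xi)\big].
\]
At times $s\le\tau$ the values of $R$ are $\Upsilon_\tau$-measurable, so both terms vanish by \eqref{zeta}. At times $s>\tau$ both terms are $\Upsilon_s$-measurable. The operators $E_\tau$, $I-E_\tau$ and multiplication by $\zeta$ do not increase $\|\cdot\|_2$, so square integrability is preserved. They also commute with $G$, because its kernel is deterministic. Hence, for $t<\ell$,
\[
(GR_\epsilon\xi)(t)=(I-E_\tau)(GR\xi)(t)+E_\tau\big[\zeta\,(GR(\zeta E_\tau\xi))(t)\big].
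\]
This has norm at most $2m\|\xi\|_2$, and it tends to $(I-E_\tau)\xi+E_\tau[\zeta^2E_\tau\xi]=\xi$ as $t\uparrow\ell$.
\end{proof}

\begin{theorem}\label{second}
Let $\frac12<\gamma\le1$, and assume {\rm(C1)}, {\rm(C2$'$)} and {\rm(P)}. Let $f,g,h$ be continuous, let $g$ and $h$ satisfy the first inequalities of {\rm(C4)} and {\rm(C5)}, and suppose that for some $q<1$,
\begin{equation}\label{contr}
\|f(t,\psi)-f(t,\psi')\|\le q\|\psi-\psi'\|_\wp\qquad(t\in J,\ \psi,\psi'\in\wp).
\end{equation}
Then for every $\varphi$ and every $\xi\in H$ there is a control $\upsilon\in\mathcal V$ whose unique mild solution satisfies $\vartheta(\ell)=\xi$. If $R$ takes values in $L^2_\Upsilon(J,U)$, then $\upsilon\in L^2_\Upsilon(J,U)$.
\end{theorem}

\begin{proof}
The coefficients are continuous and have linear growth, so along any $x\in Z_0$ they are adapted and mean-square continuous. Since $\mathcal U$ is bounded and continuous, $a\in Z$. By \eqref{cont} and the It\^o isometry, $\Lambda$ maps $Z_0$ into itself. Define
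\[
\mathcal Fx=\Lambda x+GR_\epsilon\big(\xi-(\Lambda x)(\ell)\big),\qquad S=\{x\in Z_0:x(\ell)=\xi\}.
\]
By Lemma \ref{local}, $\mathcal F(Z_0)\subset S$. In particular the closed set $S$ is non-empty. We use the equivalent norm
\[
|z|_\epsilon=\sup_{t\in J}e^{(\ell-t)/\epsilon}\|z(t)\|_2 .
\]
Let $x,y\in Z_0$, and put $d=|x-y|_\epsilon$ and $\Delta=\Lambda x-\Lambda y$.

\noindent{\bf Step 1:} \emph{Estimate on $J$.} By \eqref{hist}, both $\|x(t)-y(t)\|_2$ and $\|x_t-y_t\|_2$ are at most $de^{-(\ell-t)/\epsilon}$. By Lemma \ref{kernel}, the Cauchy--Schwarz inequality and the It\^o isometry, the two integrals in $\Delta(t)$ together have norm at most $\sigma_\epsilon de^{-(\ell-t)/\epsilon}$, where
\[
\sigma_\epsilon=M\big(\sqrt{2\ell L_g}+\sqrt{L_h}\big)\Big(\int_0^\ell r^{2\gamma-2}e^{-2r/\epsilon}dr\Big)^{1/2}.
\]
With \eqref{contr}, this gives $|\Delta|_\epsilon\le(q+\sigma_\epsilon)d$.

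\noindent{\bf Step 2:} \emph{Estimate at $\ell$.} If $x,y\in S$, then $x(\ell)=y(\ell)$, so the point $\ell$ contributes nothing to \eqref{hist}. Therefore
\[
\|\Delta(\ell)\|_2\le(q\,\omega_\epsilon+\sigma_\epsilon)d,\qquad\omega_\epsilon^2=\int_{[0,\ell)}e^{-2(\ell-s)/\epsilon}\nu_\ell(ds).
\]

\noindent{\bf Step 3:} \emph{Contraction.} The process $GR_\epsilon(\Delta(\ell))$ vanishes on $[0,\ell-\epsilon]$, and the weight is at most $e$ on $[\ell-\epsilon,\ell]$. Hence, for $x,y\in S$,
\[
|\mathcal Fx-\mathcal Fy|_\epsilon\le\big[q+\sigma_\epsilon+2em(q\,\omega_\epsilon+\sigma_\epsilon)\big]d .
\]
By dominated convergence, $\sigma_\epsilon\to0$ and $\omega_\epsilon\to0$ as $\epsilon\to0$. So for small $\epsilon$ the map $\mathcal F$ is a contraction of $S$. Its fixed point $\vartheta$ is a mild solution for the control $\upsilon=R_\epsilon(\xi-(\Lambda\vartheta)(\ell))$, and $\vartheta(\ell)=\xi$. By Step 1, no other mild solution has this control.
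\end{proof}

\begin{remark}\label{compare}
The assumptions of Theorem \ref{second} follow from those of \cite{KRA} in the form in which the argument there uses them.

(i) That argument integrates $(t-\varrho)^{2\gamma-2}$, and so needs $\gamma>\frac12$. In this range (C2) implies (C2$'$) with $m=Mm_1m_2\big(\ell^{2\gamma-1}/(2\gamma-1)\big)^{1/2}$.

(ii) It bounds $E\|z_t\|_\wp^2$ by $\sup_{s\le t}E\|z(s)\|^2$. For a path chosen uniformly from finitely many paths $z^j$ as in (P), this bound says that the function $\sum_j(\|z^j(\cdot)\|^2-\|z^j_t\|_\wp^2)$ is not strictly negative on all of $[0,t]$. These functions form a convex cone in $C[0,t]$. Separating it from the open cone of strictly negative functions gives a probability measure $\nu_t$ satisfying (P). This is Pietsch's domination argument \cite{Pi}.

(iii) It applies the last inequality of (C3) to sets of random variables. Take a sequence of independent variables, each equal to $\psi$ or $\psi'$ with probability $\frac12$. In $L^2(\Omega;\wp)$ their mutual distances all equal $\|\psi-\psi'\|_\wp/\sqrt2$, so this number is their Kuratowski measure. Their images have measure $\|f(t,\psi)-f(t,\psi')\|/\sqrt2$ for the same reason. Thus \eqref{contr} holds with $q=\hat L_f$, and $\hat L_f<1$ by \eqref{small2}. The equivalence of such measure and Lipschitz conditions for superposition operators is due to Appell \cite{Ap}.

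In this reading, Theorem \ref{second} yields the conclusion of Theorem \ref{main} without using $X=\{0\}$, without \eqref{small1}, and with only $\hat L_f<1$ retained from \eqref{small2}.
\end{remark}

\section{\textbf{Application}}

In both examples $\wp$ is the space with seminorm
\[
\|\psi\|_\wp^2=\tfrac12\|\psi(0)\|^2+\tfrac12\int_{-\infty}^0e^s\|\psi(s)\|^2ds .
\]
It satisfies (P), with $\nu_t$ equal to $\frac12e^{s-t}ds$ plus the mass $\frac12$ at $t$.

\begin{example}
The heat equation in \cite[Section 4]{KRA} cannot satisfy (C2), since its state space is not $\{0\}$. We verify (C2$'$) when the conductivity is constant.

Let $X=U=L^2(0,\pi)$, let $A(t)=A$ be the Dirichlet realization of $-\partial_x^2$, and let $B=\alpha I$ with $\alpha\ne0$. Let $\frac12<\gamma\le1$, and let $(\Upsilon_t)$ be the augmented filtration of the $w_n$. Then $\varPhi=0$ and $K(t,s)=\varPsi(t-s)$.

On an eigenvector of $A$ with eigenvalue $k^2$, the operator $\varPsi(t)$ is multiplication by $-k^{-2}\frac{d}{dt}\mathcal E_\gamma(-k^2t^\gamma)$, where $\mathcal E_\gamma$ is the Mittag-Leffler function. Its Laplace transform is $(z^\gamma+k^2)^{-1}$. Hence
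\[
y(t)=\int_0^t\varPsi(t-s)\big({}^CD^\gamma y+Ay\big)(s)ds
\]
for every continuous piecewise linear $D(A)$-valued function $y$ with $y(0)=0$.

Given $\xi\in H$, put $t_n=\ell(1-2^{-n})$. Let $y$ be linear on each $[t_{n-1},t_n]$, with
\[
y(0)=0,\qquad y(t_n)=e^{-A/n}E_{t_{n-1}}\xi\quad(n\ge1).
\]
Then $y$ is adapted and $\|y(t)\|_2\le\|\xi\|_2$. By martingale convergence and left continuity of the filtration, $y(t)\to\xi$ in mean square as $t\uparrow\ell$. The control $R\xi=\alpha^{-1}({}^CD^\gamma y+Ay)$ is linear in $\xi$, adapted, and square integrable on each $[0,t_n]$. Moreover $GR\xi=y$.

So (C2$'$) holds with $m=1$. By Theorem \ref{second}, this system reaches every $\xi\in H$ with a control in $\mathcal V$, for all $f,g,h$ as in that theorem.
\end{example}

\begin{example}\label{counter}
Suppose that (C2) is replaced by its usual deterministic form: $W:L^2(J,U)\to X$ has a bounded right inverse. Then the statement of Theorem \ref{main} is false.

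Take $\gamma=\ell=1$, $X=\mathbb R^2$, $U=\mathbb R$, $Q=0$, $g=h=0$, $\phi=0$, $Bu=(u,0)$ and
\[
A=\begin{pmatrix}1&0\\-\frac15&1\end{pmatrix},\qquad f(t,\psi)=\Big(0,\,-\frac15\int_{-\infty}^0e^s\psi^1(s)ds\Big),
\]
where superscripts denote coordinates. Then $\varPhi=0$ and $\varPsi(t)B=e^{-t}(1,t/5)$. The two coordinates are linearly independent functions, so $W$ maps $L^2(J,U)$ onto $\mathbb R^2$ and has a bounded right inverse.

Conditions (C1) and (C3)--(C5) hold with $L_f=\tilde L_f=2/25$, $\hat L_f=\sqrt2/5$, $\mathcal G_r=1$, $\delta=0$ and any $\hat L_g>0$. The fraction in \eqref{small1} has numerator $0$ and denominator $1/5$. Condition \eqref{small2} holds when $\hat L_g$ is small.

However, every mild solution has $\vartheta^1(t)=\int_0^te^{-(t-s)}\upsilon(s)ds$, and therefore
\[
\vartheta^2(t)=-\frac15\int_0^te^{-(t-s)}\vartheta^1(s)ds+\frac15\int_0^t(t-s)e^{-(t-s)}\upsilon(s)ds=0 .
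\]
Thus the state $(0,1)$ cannot be reached.

This also locates a gap in \cite{KRA}. The control constructed there depends on $f(\ell,\vartheta_\ell)$. That term is absorbed into the constant $l_1$ in \cite[Lemma 3.1]{KRA} and is omitted from \cite[(3.12)]{KRA}.
\end{example}

\section{\textbf{Conclusion}}

The controllability theorem of \cite{KRA} holds for every $0<\gamma\le1$, because its invertibility assumption leaves only the zero state space. With the satisfiable assumption (C2$'$) in its place, controllability by controls in $\mathcal V$ follows from a single contraction. This requires $\gamma>\frac12$, the phase space bound (P), Lipschitz coefficients and a contractive neutral term.

\end{document}
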